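\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\newtheorem{rem}{Remark}
\newtheorem{Assumption}{Assumption}
\newtheorem{prop}{Proposition}
\newtheorem{theorem}{Theorem}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Erre}{\boldsymbol{\mathcal{R}}}
\newcommand{\one}{\mathbf{1}}

\title{\LARGE \bf A short proof of the free parametrization\\
of networked neural closed-loop maps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\thispagestyle{empty}
\pagestyle{empty}

\begin{abstract}
This paper gives a short proof of the main theorem of Saccani, Massai, Furieri and Ferrari-Trecate on distributed neural control. The theorem assigns explicit $\cL_2$ gains to dissipative sub-operators so that their interconnection satisfies a network-level Linear Matrix Inequality (LMI) for all values of the trainable parameters. A well-posed interconnection is then $\cL_2$ stable. The original proof uses two Schur complements and the Gershgorin theorem. Ours applies the Cauchy--Schwarz inequality to each input channel and adds up the results. It gives the same gains under the same assumptions. The argument has two by-products. First, well-posedness is automatic when the sub-operators are freely parametrized Recurrent Equilibrium Networks (RENs). Second, after two coefficients are redefined, the structural assumptions on the disturbance and output matrices can be dropped.
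\end{abstract}

\section{Introduction}
Neural controllers for large interconnected systems should stabilize the plant at every step of training, and they should rely only on communication between neighbors. For a pre-stabilized plant with a known model, the first requirement is met by any controller built from an $\cL_2$-stable operator acting on the reconstructed disturbance~\cite{furieri2022}. The second suggests realizing that operator as a network of small blocks, such as Recurrent Equilibrium Networks (RENs)~\cite{revay2024}.

Dissipativity theory certifies such a network through a Linear Matrix Inequality (LMI) in the local gains~\cite{moylan1978,arcak2016}. Enforcing an LMI during training is expensive. Massai et al.~\cite{massai2023} avoided this cost with a \emph{free} parametrization, that is, a formula for the local gains that satisfies the LMI for every value of its parameters. They assumed that a disturbance enters every input channel. Saccani et al.~\cite[Thm.~1]{saccani2024} extended the formula to networks that also have undisturbed channels, and this is the theorem we prove.

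The proofs in \cite{massai2023} and \cite{saccani2024} take the same route. They eliminate the disturbance by a Schur complement, compute and invert an auxiliary diagonal matrix, take a second Schur complement, and solve the inequalities that place the resulting Gershgorin discs in the right half-plane. Recently, a variant of the formula was developed for plug-and-play networks~\cite{saccani2026}, under the same structural assumptions. We have had access to the formulation in \cite{saccani2026} but not to its proofs, so our comparison of proofs refers to \cite{massai2023,saccani2024}.

\subsubsection*{Contributions}
Our main contribution is a direct proof of \cite[Thm.~1]{saccani2024}. We observe that the disturbance need not be eliminated: it can be counted as one more term, of weight $\gamma_R^{-2}$, in the row sums of the coupling matrix, where $\gamma_R$ is the prescribed network gain. The cases of the gain formula then merge into one, and the LMI follows from the Cauchy--Schwarz inequality. No matrix is inverted and no eigenvalue is estimated. Bounding a matrix by its absolute row and column sums in this way is Schur's classical test~\cite{schur1911}, and the form closest to ours is the diagonal scaling of Pock and Chambolle~\cite[Lemma~2]{pock2011}. The estimate is theirs, and we claim only its use in this problem. We derive it in full, so the proof depends on no cited result.

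We also obtain two complements, which the main proof does not use. We show that networks of RENs with these gains are well posed. We then allow arbitrary disturbance and output matrices, which covers the shared disturbances left for future work in \cite[Rem.~4]{saccani2024}.

\section*{Notation}
We write $|\cdot|$ for the Euclidean norm, $\one$ for the all-ones vector, and $l_2$ for the square-summable sequences. Sequences are set in bold. An operator lies in $\cL_2$ if it is causal and maps $l_2$ into $l_2$. A superscript $[i]$ marks the block that belongs to node $i\in\cV=\{1,\dots,N\}$, and the same symbol without a superscript is the stack of all blocks. The subscript $t$ denotes time, while $j,k,l$ denote scalar coordinates.

\section{Preliminaries}
\subsection{Networked operators}
For each $i\in\cV$, let $\Erre^{[i]}$ be a sub-operator with trainable parameters $\theta^{[i]}$ and realization
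\begin{equation}\label{eq:sub}
\xi^{[i]}_{t+1}=\rho^{[i]}(\xi^{[i]}_t,v^{[i]}_t),\qquad
z^{[i]}_t=\chi^{[i]}(\xi^{[i]}_t,v^{[i]}_t).
\end{equation}

\begin{Assumption}\label{ass:diss}
Given its prescribed gain $\gamma^{[i]}$, each sub-operator admits, for every $\theta^{[i]}$, a storage function $V^{[i]}\ge0$ such that
\begin{equation}\label{eq:diss}
V^{[i]}(\xi^{[i]}_{t+1})-V^{[i]}(\xi^{[i]}_t)\le
(\gamma^{[i]})^2|v^{[i]}_t|^2-|z^{[i]}_t|^2 .
\end{equation}
\end{Assumption}

The stacked inputs $v\in\mathbb{R}^q$ and outputs $z\in\mathbb{R}^r$ are linked to a disturbance $w\in\mathbb{R}^n$ and a control action $u\in\mathbb{R}^m$ by
\begin{equation}\label{eq:conn}
v=M_{vz}z+M_{vw}w,\qquad u=M_{uz}z .
\end{equation}
The network is \emph{well posed} if \eqref{eq:sub} and \eqref{eq:conn} determine a unique $z_t$ from every pair $(\xi_t,w_t)$. For a fixed initial state, it then defines a causal operator $\Erre:\mathbf{w}\mapsto\mathbf{u}$. This property is presupposed in \cite{saccani2024} and is assumed explicitly in \cite{massai2023,saccani2026}.

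To control a plant $\mathbf{x}=\mathbf{F}(\mathbf{x},\mathbf{u})+\mathbf{w}$ with $\mathbf{F}$ strictly causal, one sets $\mathbf{u}=\Erre(\mathbf{x}-\mathbf{F}(\mathbf{x},\mathbf{u}))=\Erre(\mathbf{w})$. If the plant map $(\mathbf{w},\mathbf{u})\mapsto\mathbf{x}$ lies in $\cL_2$, then $\Erre\in\cL_2$ makes the closed loop $\cL_2$ stable by composition~\cite{furieri2022}. We can therefore concentrate on $\Erre$.

\subsection{Problem formulation}
Fix $\gamma_R>0$. For weights $\alpha^{[i]}\ge0$, let $\Pi_v$ and $\Pi_z$ be block diagonal, with blocks $\alpha^{[i]}(\gamma^{[i]})^2I$ and $\alpha^{[i]}I$ sized as $v^{[i]}$ and $z^{[i]}$, respectively. The goal is to choose $\alpha^{[i]}$ and $\gamma^{[i]}$ so that the LMI \cite[Eq.~(15)]{saccani2024} holds:
\begin{equation}\label{eq:lmi}
\begin{gathered}
G^\top\operatorname{blkdiag}(\Pi_v,-\Pi_z,-\gamma_R^2I,I)\,G\preceq0,\\
G=\begin{bmatrix}M_{vz}&M_{vw}\\ I&0\\ 0&I\\ M_{uz}&0\end{bmatrix}.
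\end{gathered}
\end{equation}
The matrix $G$ maps $(z,w)$ to $(v,z,w,u)$. Hence \eqref{eq:lmi} says exactly that, for all $z$ and $w$, with $v$ and $u$ given by \eqref{eq:conn},
\begin{equation}\label{eq:form}
\sum_i\alpha^{[i]}\big((\gamma^{[i]})^2|v^{[i]}|^2-|z^{[i]}|^2\big)
\le\gamma_R^2|w|^2-|u|^2 .
\end{equation}

\section{Main result: A direct proof of the free parametrization}
We first recall why \eqref{eq:lmi} gives stability. We then state and prove the theorem, and close with the two complements.

\subsection{Networked gain bound}
The next fact is standard~\cite{moylan1978,arcak2016}.

\begin{prop}\label{prop:gain}
Let Assumption~\ref{ass:diss} and \eqref{eq:lmi} hold, and set $V=\sum_i\alpha^{[i]}V^{[i]}$. Every trajectory of \eqref{eq:sub}, \eqref{eq:conn} satisfies
\begin{equation}\label{eq:gain}
\sum_{t=0}^T|u_t|^2\le\gamma_R^2\sum_{t=0}^T|w_t|^2+V(\xi_0)
\quad\forall T\ge0 .
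\end{equation}
\end{prop}
\begin{proof}
Weight \eqref{eq:diss} by $\alpha^{[i]}$, sum over $i$, and apply \eqref{eq:form}. This gives $V(\xi_{t+1})-V(\xi_t)\le\gamma_R^2|w_t|^2-|u_t|^2$. Now sum over $t$ and use $V\ge0$.
\end{proof}

\subsection{Free parametrization of the local gains}
The structural hypothesis of \cite{saccani2024} is the following.

\begin{Assumption}\label{ass:struct}
(a) The columns of $M_{vw}$ are distinct standard basis vectors of $\mathbb{R}^q$. (b) $M_{uz}^\top M_{uz}=\operatorname{diag}(h)$ for some $h\in\mathbb{R}^r$.
\end{Assumption}

Let $m_{jk}$ be the entries of $M_{vz}$, let $e=M_{vw}\one\in\{0,1\}^q$, and define
\begin{equation}\label{eq:sums}
\mu_j=\sum_k|m_{jk}|,\quad c_k=\sum_j|m_{jk}|,\quad
s_j=\mu_j+\frac{e_j}{\gamma_R^2}.
\end{equation}
Let $\cA_{v_i}$ and $\cA_{z_i}$ be the coordinates of $v$ and $z$ that belong to node $i$. Node $i$ is \emph{out-connected} if $e_j=1$ for some $j\in\cA_{v_i}$. For $a\in\{0,1\}$, let $\mu^{[i]}_a$ be the largest $\mu_j$ over the $j\in\cA_{v_i}$ with $e_j=a$, or zero if there is no such $j$. Finally, let $h^{[i]}=\max_{k\in\cA_{z_i}}h_k$.

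The parametrization \cite[Eqs.~(27)--(28)]{saccani2024} maps a free parameter $b^{[i]}\in\mathbb{R}$ to
\begin{equation}\label{eq:alpha}
\alpha^{[i]}=h^{[i]}+\max_{k\in\cA_{z_i}}c_k+(b^{[i]})^2
\end{equation}
and to the gain $\gamma^{[i]}>0$ defined by
\begin{equation}\label{eq:gamma}
\alpha^{[i]}(\gamma^{[i]})^2=
\min\left\{\frac{\gamma_R^2}{\mu^{[i]}_1\gamma_R^2+1},\frac{1}{\mu^{[i]}_0}\right\}
\end{equation}
if $i$ is out-connected, and by $\alpha^{[i]}(\gamma^{[i]})^2=1/\mu^{[i]}_0$ otherwise. Inside the minimum, $1/0=+\infty$.

\begin{rem}
We have made two notational points of \cite{saccani2024} precise, in agreement with \cite{saccani2026}. The sets called $\cA_{u_i}$ there index rows of $M_{vz}$ and $M_{vw}$, hence coordinates of $v$. The scalar $h^{[i]}$ is not defined there. No value smaller than ours works in general, as \eqref{eq:form} shows for $M_{vz}=0$, $w=0$ and $b^{[i]}=0$.
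\end{rem}

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:diss} and~\ref{ass:struct} hold. Let $\alpha^{[i]},\gamma^{[i]}$ be given by \eqref{eq:alpha}--\eqref{eq:gamma} with arbitrary $b^{[i]}$ or, more generally, be nonnegative numbers such that, for all $i\in\cV$,
\begin{subequations}\label{eq:cond}
\begin{align}
h_k+c_k&\le\alpha^{[i]} &&\forall k\in\cA_{z_i},\label{eq:col}\\
\alpha^{[i]}(\gamma^{[i]})^2s_j&\le1 &&\forall j\in\cA_{v_i}.\label{eq:row}
\end{align}
\end{subequations}
Then the LMI \eqref{eq:lmi} holds and, for all $\theta^{[i]}$, every trajectory satisfies \eqref{eq:gain}. In particular, the operator $\Erre$ of a well-posed network lies in $\cL_2$, with gain at most $\gamma_R$ if $V(\xi_0)=0$.
\end{theorem}

\begin{proof}
Clearly \eqref{eq:alpha} implies \eqref{eq:col}. Since $\gamma_R^2/(\mu\gamma_R^2+1)=1/(\mu+\gamma_R^{-2})$, both cases of the gain formula read $\alpha^{[i]}(\gamma^{[i]})^2=1/\max_{j\in\cA_{v_i}}s_j$, which implies \eqref{eq:row}. So we may assume \eqref{eq:cond}.

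Take any $z,w$ and put $d=M_{vw}w$. By Assumption~\ref{ass:struct}(a), $|d|=|w|$ and $d_j=e_jd_j$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
\begin{aligned}
v_j^2&\le\Big(\sum_k|m_{jk}||z_k|+e_j|d_j|\Big)^2\\
&\le\underbrace{\Big(\sum_k|m_{jk}|+\frac{e_j}{\gamma_R^2}\Big)}_{s_j}
\Big(\sum_k|m_{jk}|z_k^2+\gamma_R^2d_j^2\Big).
\end{aligned}
\end{equation}
For $j\in\cA_{v_i}$, multiply by $\alpha^{[i]}(\gamma^{[i]})^2$ and use \eqref{eq:row}. Summing over all $j$ yields
\begin{equation}\label{eq:summed}
\sum_i\alpha^{[i]}(\gamma^{[i]})^2|v^{[i]}|^2\le\sum_kc_kz_k^2+\gamma_R^2|w|^2 .
\end{equation}
By Assumption~\ref{ass:struct}(b), $|u|^2=\sum_kh_kz_k^2$, so \eqref{eq:col} gives
\begin{equation}\label{eq:out}
\sum_kc_kz_k^2\le\sum_i\alpha^{[i]}|z^{[i]}|^2-|u|^2 .
\end{equation}
Together, \eqref{eq:summed} and \eqref{eq:out} give \eqref{eq:form}, that is, \eqref{eq:lmi}. Proposition~\ref{prop:gain} gives the remaining claims.
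\end{proof}

\begin{rem}
The gain formula is undefined when $\alpha^{[i]}=0$, or when $s_j=0$ for all $j\in\cA_{v_i}$. In these cases any finite $\gamma^{[i]}$ satisfies \eqref{eq:row}, so the theorem still applies. Conditions \eqref{eq:cond} also cover \cite[Thm.~1]{massai2023} at the level of the LMI, where $M_{vw}=I$ and $M_{uz}=I$. They cover the choice in \cite[Eqs.~(31)--(34)]{saccani2026} as well, which enlarges $\alpha^{[i]}$ and reduces $\alpha^{[i]}(\gamma^{[i]})^2$.
\end{rem}

\subsection{Well-posedness and general interconnections}
Dissipativity alone does not guarantee that $\Erre$ exists. Take one scalar node with $M_{vz}=M_{vw}=M_{uz}=\gamma_R=1$ and $b^{[1]}=0$, so that $\gamma^{[1]}=1/2$. The static map with $\chi(v)=v/2$ for $v<2$ and $\chi(v)=0$ otherwise satisfies \eqref{eq:diss}, yet $z=\chi(z+1)$ has no solution. For the RENs used in \cite{saccani2024}, this cannot happen.

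\begin{prop}\label{prop:wp}
Let \eqref{eq:lmi} hold with all $\alpha^{[i]},\gamma^{[i]}>0$. Suppose each $\Erre^{[i]}$ is a REN given by the free parametrization of \cite{revay2024} with gain $\gamma^{[i]}$. Then the network is well posed.
\end{prop}

The proof of Theorem~\ref{thm:main} also shows how to remove Assumption~\ref{ass:struct}. For an arbitrary $M_{vw}$ with entries $p_{jl}$ and an arbitrary $M_{uz}$, set $\pi_l=\sum_j|p_{jl}|$ and redefine
\begin{equation}\label{eq:general}
e_j=\sum_l|p_{jl}|\pi_l,\qquad
h_k=\sum_l\big|(M_{uz}^\top M_{uz})_{kl}\big| .
\end{equation}
Under Assumption~\ref{ass:struct}, these are the previous values. The expression for $h_k$ is the one used by Prach and Lampert to rescale Lipschitz layers~\cite[Thm.~1]{prach2022}.

\begin{prop}\label{prop:general}
Let Assumption~\ref{ass:diss} hold, let $M_{vw}$ and $M_{uz}$ be arbitrary, and define $s_j$ and $h_k$ by \eqref{eq:sums} and \eqref{eq:general}. The conclusions of Theorem~\ref{thm:main} hold for all nonnegative $\alpha^{[i]},\gamma^{[i]}$ satisfying \eqref{eq:cond}. In particular, they hold for \eqref{eq:alpha} with arbitrary $b^{[i]}$ and
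\begin{equation}\label{eq:gamma2}
\gamma^{[i]}=\Big(\alpha^{[i]}\max_{j\in\cA_{v_i}}s_j\Big)^{-1/2},
\end{equation}
provided the term in parentheses is positive.
\end{prop}

Both propositions are proved in the Appendix.

\section{Numerical example}
We check by hand that the bound \eqref{eq:gain} can be attained. Consider four scalar nodes on a ring. Let $M_{vz}$ be the adjacency matrix of the ring, $M_{vw}=M_{uz}=I_4$, $\gamma_R=1$ and $b^{[i]}=0$. Then $\mu_j=c_k=2$ and $s_j=3$, so $\alpha^{[i]}=3$ and $\gamma^{[i]}=1/3$.

Choose the static sub-operators $z^{[i]}=v^{[i]}/3$, with zero storage. The network is well posed because $3I-M_{vz}$ is invertible. The disturbance $w=\one$ gives $v=3\cdot\one$ and $u=z=\one$, so the network gain equals $\gamma_R$. Both sides of \eqref{eq:form} vanish here, so the matrix in \eqref{eq:lmi} is singular. Thus the strict inequality written in the appendix of \cite{saccani2024} can fail when $b^{[i]}=0$, although the non-strict inequality in the theorem holds.

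Next, feed one scalar disturbance to all four nodes, so that $M_{vw}=\one$ and Assumption~\ref{ass:struct}(a) fails. Take $\gamma_R=2$. Then \eqref{eq:general} gives $e_j=4$ and $s_j=3$, and \eqref{eq:gamma2} again gives $\gamma^{[i]}=1/3$. The same sub-operators produce $u=w\one$. Hence $|u|=2|w|$, and the bound of Proposition~\ref{prop:general} is attained too.

\section{Conclusions}
The free parametrization of \cite{saccani2024} follows from one application of the Cauchy--Schwarz inequality per input channel, once the disturbance is included in the row sums. The same argument accommodates arbitrary disturbance and output matrices, and the resulting LMI makes networks of freely parametrized RENs well posed. The gains still depend only on the absolute values of the entries of $M_{vz}$, so they do not exploit cancellations between couplings of opposite sign.

\appendix
\subsection{Proof of Proposition~\ref{prop:wp}}
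We use one result from \cite{revay2024}. Dropping the node index, a REN has the form
\[
\begin{bmatrix}\xi_{t+1}\\ \nu_t\\ z_t\end{bmatrix}=
\begin{bmatrix}A&B_1&B_2\\ C_1&D_{11}&D_{12}\\ C_2&D_{21}&D_{22}\end{bmatrix}
\begin{bmatrix}\xi_t\\ \sigma(\nu_t)\\ v_t\end{bmatrix},
\]
where $\sigma$ acts entrywise and is piecewise differentiable with slopes in $[0,1]$. Write $Z_1$ and $Z_3$ for the first and third block rows of the weight matrix. For gain $\gamma$, the free parametrization \cite[Secs.~IV--V]{revay2024} returns weights for which some $P\succ0$ and some diagonal $\Lambda\succ0$ satisfy
\begin{equation}\label{eq:ren}
\begin{bmatrix}P&-C_1^\top\Lambda&0\\ -\Lambda C_1&W&-\Lambda D_{12}\\ 0&-D_{12}^\top\Lambda&\gamma I\end{bmatrix}
\succ Z_1^\top PZ_1+\frac{Z_3^\top Z_3}{\gamma},
\end{equation}
with $W=2\Lambda-\Lambda D_{11}-D_{11}^\top\Lambda$. By \cite[Thm.~1]{revay2024}, inequality \eqref{eq:ren} implies that $\nu_t$ is uniquely determined by $(\xi_t,v_t)$. It also implies that any two trajectories from the same initial state obey $\sum_{t\le T}|z_t-z_t'|^2\le\gamma^2\sum_{t\le T}|v_t-v_t'|^2$ for all $T$.

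Since \eqref{eq:ren} is strict, it remains true when $\gamma$ is slightly reduced. Taking $T=0$, we obtain a $\kappa<1$, common to the finitely many nodes, such that each $\chi^{[i]}(\xi^{[i]},\cdot)$ is $\kappa\gamma^{[i]}$-Lipschitz.

The rest is the usual contraction argument. Fix $(\xi,w)$, let $\Psi(z)=\chi(\xi,M_{vz}z+M_{vw}w)$, and use the norm $\|z\|_\alpha^2=\sum_i\alpha^{[i]}|z^{[i]}|^2$. With $y=z-z'$,
\begin{align*}
\|\Psi(z)-\Psi(z')\|_\alpha^2
&\le\kappa^2\sum_i\alpha^{[i]}(\gamma^{[i]})^2|(M_{vz}y)^{[i]}|^2\\
&\le\kappa^2\|y\|_\alpha^2 ,
\end{align*}
where the last step is \eqref{eq:form} at the point $(y,0)$. By the Banach fixed-point theorem, $z=\Psi(z)$ has exactly one solution.
\hfill$\blacksquare$

\subsection{Proof of Proposition~\ref{prop:general}}
Define $\delta_j\ge0$ by $\delta_j^2=\sum_l|p_{jl}|w_l^2/\pi_l$, where the sum runs over the $l$ with $\pi_l>0$. Then $\sum_j\delta_j^2\le|w|^2$, and the Cauchy--Schwarz inequality gives $|(M_{vw}w)_j|\le\sqrt{e_j}\,\delta_j$. As in \eqref{eq:cs},
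\begin{align*}
v_j^2&\le\Big(\sum_k|m_{jk}||z_k|+\sqrt{e_j}\,\delta_j\Big)^2\\
&\le s_j\Big(\sum_k|m_{jk}|z_k^2+\gamma_R^2\delta_j^2\Big),
\end{align*}
and \eqref{eq:summed} follows from \eqref{eq:row} as before. With the symmetric matrix $H=M_{uz}^\top M_{uz}$,
\[
|u|^2=\sum_{k,l}H_{kl}z_kz_l\le\sum_{k,l}|H_{kl}|\frac{z_k^2+z_l^2}{2}=\sum_kh_kz_k^2 ,
\]
so \eqref{eq:out} follows from \eqref{eq:col}. Hence \eqref{eq:form} holds and Proposition~\ref{prop:gain} applies. Finally, \eqref{eq:alpha} and \eqref{eq:gamma2} satisfy \eqref{eq:cond} by construction.
\hfill$\blacksquare$

\end{document}
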